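\documentclass[pre,aps,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\begin{document}
\title{Sharp thresholds for memories hidden from the non-backtracking operator in locally tree-like Ising networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Real eigenvalues of the non-backtracking operator larger than one have been proposed as the signature of patterns stored in an attractor network. We determine how far this test can be trusted on single instances of the zero-field Ising model, on locally tree-like graphs of bounded degree. Let $S^2$ be the largest eigenvalue of the matrix $\tanh^2(\beta J_{ij})$. If $S\le 1/3$ and no real eigenvalue of the operator exceeds one, Belief Propagation has only the paramagnetic fixed point, and the time-averaged overlap of Glauber dynamics with any pattern becomes small within a bounded number of sweeps. As soon as $S$ may exceed $1/3$, there are networks whose whole spectrum lies in an arbitrarily small disk and which, suitably initialized, hold a pattern on a positive fraction of the spins for an exponentially long time. In the limit of weak couplings the test is valid up to the sharp value $S=1/\sqrt3$. For regular $\pm J$ networks of large even degree, the smallest spectral radius compatible with a stored pattern tends to $0.7646\ldots$
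\end{abstract}
\maketitle

\section{Introduction}
The Ising model with couplings of both signs describes spin glasses as well as associative memories. On a sparse graph its standard tool is Belief Propagation (BP). Without external fields BP always has a paramagnetic fixed point, and its linearization there is a weighted version $C$ of the non-backtracking matrix used in spectral clustering \cite{Mooij05,Krzakala13}.

Zhang \cite{Zhang} proposed to read the state of a given network from the spectrum of $C$. In his picture each stored pattern has a real eigenvalue larger than one outside the bulk, and in his simulations of Hebbian networks the patterns without such an eigenvalue were lost by Glauber dynamics. He then used the eigenvalue as a measure of stability while modifying the network. The location of the outliers and the bound on the bulk have since been proved for large classes of random graphs \cite{Stephan}. However, $C$ describes only the neighborhood of the paramagnetic point, and a memory is a state far from that point. In this paper we ask how small the spectrum of $C$ can be in a network that does store a pattern.

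Earlier results give sufficient conditions for the absence of memories. For ferromagnets, a spectral radius below one yields bounds on all correlations \cite{Saade}. For general signs, BP has a unique fixed point when the matrix of \emph{absolute values} of $C$ has spectral radius below one \cite{Mooij07}. On a $d$-regular graph this requires couplings of order $1/d$, whereas the bulk of $C$ reaches one at couplings of order $1/\sqrt d$. Conditions on the spectral width of the coupling matrix do reach the latter scale. For $\pm J$ networks of large degree without outliers, they give rapid mixing when the bulk radius is below $1/4$ \cite{EKZ}, or about $0.295$ \cite{AKV}; the free energy under such a condition is studied in \cite{MontanariRen}. For the Sherrington--Kirkpatrick model rapid mixing has been proved up to $1/2$ and slightly beyond \cite{Wang,Boban}. In the other direction, first-order transitions that escape linear stability analysis are familiar in models with many states per spin \cite{Decelle}, and a large cut can be planted in a regular graph without creating an outlier \cite{Bandeira,KuniskyYu}. One of our examples uses this way of planting.

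We find the exact limit of the spectral test in three settings: arbitrary couplings, weak couplings, and weak couplings with a uniform bound on the noise at each spin. In each setting a lower bound, valid for every locally tree-like network, is matched by a construction. For arbitrary couplings the smallest spectral radius of a network with a memory jumps from one to zero.

Section~\ref{sec:def} gives the definitions and results, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:lift} develops the construction and applies it to the ferromagnet and the $\pm J$ model. Section~\ref{sec:hidden} adds groups of auxiliary spins that cancel the outliers. Section~\ref{sec:dis} concludes.

\section{Non-backtracking operator and stored patterns}\label{sec:def}
A \emph{network} is a simple graph on $n$ spins with Boltzmann distribution $\pi(\sigma)\propto\exp(\sum_{\langle ij\rangle}K_{ij}\sigma_i\sigma_j)$, where $K_{ij}=\beta J_{ij}$. Put $\theta_{ij}=\tanh K_{ij}$. In terms of cavity magnetizations the BP equations are
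\begin{equation}\label{eq:bp}
x_{i\to j}=\tanh\sum_{k\in\partial i\setminus j}\atanh(\theta_{ik}x_{k\to i}).
\end{equation}
Their linearization at $x=0$ is $C_{i\to j,k\to l}=\delta_{li}(1-\delta_{kj})\theta_{kl}$, with spectral radius $\rho(C)$. The weighted Ihara--Bass formula \cite{WF} states that
\begin{equation}\label{eq:ihara}
\det(I-uC)=\det H(u)\prod_{\langle ij\rangle}(1-u^2\theta_{ij}^2),\qquad
H(u)=I+\sum_{i\to j}\frac{u^2\theta_{ij}^2\,e_ie_i^T-u\theta_{ij}\,e_ie_j^T}{1-u^2\theta_{ij}^2},
\end{equation}
where $e_i$ are the coordinate vectors. It also holds on multigraphs, where each loop gives two directed edges. The matrix $H=H(1)$ is the Bethe Hessian.

We measure the strength of the couplings by
\[
S^2=\text{largest eigenvalue of the matrix }(\theta_{ij}^2),\qquad L^4=\max_i\sum_j\theta_{ij}^4 .
\]
Then $|\theta_{ij}|\le L\le S$, because a row of a matrix is no longer than the operator norm. A $\pm J$ network is one with all $|\theta_{ij}|$ equal to some $\theta$. If it is $d$-regular, then $S=\theta\sqrt d$ is close to the bulk radius $\theta\sqrt{d-1}$ of \cite{Zhang}, and $L=Sd^{-1/4}$. Small $L$ thus means that the couplings are individually weak.

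In Glauber dynamics each spin is resampled from its conditional distribution at rate one, so a unit of time is one sweep. A \emph{pattern} is a vector $\xi\in\{-1,0,1\}^n$, where zeros mark spins that are not read out. Its overlap is $O(t)=\frac1n\sum_i\xi_i\sigma_i(t)$. A \emph{tree-like family} is a sequence of networks with $n\to\infty$, bounded degrees, and $o(n)$ cycles of each fixed length.

The family \emph{stores a pattern} if there are $\delta>0$, patterns $\xi$ and initial configurations $\sigma(0)$ such that, with probability tending to one, $O(t)\ge\delta$ for all $t\le e^{\delta n}$. It \emph{forgets} if
\[
\lim_{T\to\infty}\limsup_{n\to\infty}\ \max_{\xi,\,\sigma(0)}\ \frac1T\int_0^T\E|O(t)|\,dt=0 .
\]
A family that forgets cannot store a pattern. For $L<1$ define
\begin{equation}\label{eq:Gamma}
\Gamma=\gamma^2+\tfrac23\gamma\ell^2,\qquad \gamma=\frac{S+L^2}{1-L^2},\qquad \ell=\frac{L}{1-L}.
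\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that $L<1$, $\Gamma\le1/3$, and $C$ has no real eigenvalue larger than one. Then $x=0$ is the only BP fixed point, and every tree-like family of such networks forgets. The conditions on $L$ and $\Gamma$ hold whenever $S\le1/3$. They also hold when $S\le S_0<1/\sqrt3$ and $L$ is small enough in terms of $S_0$.
\end{theorem}

Both constants are optimal.

\begin{theorem}\label{thm:hidden}
Let $\epsilon>0$.

(a) For every $S_0>1/3$ there is a tree-like family with $S\le S_0$ and $\rho(C)\le\epsilon$ that stores a pattern.

(b) For every $S_0\in(1/\sqrt3,1)$ there is a tree-like family with $S\le S_0$, $L\le\epsilon$ and $\rho(C)\le S_0$ that stores a pattern.
\end{theorem}

In these examples some spins receive much more noise $\sum_j\theta_{ij}^2$ than others. When this noise is bounded at every spin we obtain a complete phase diagram. Let
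\[
g(R)=\sup_{0<m<1}\Big[1+R^2m^2-\frac{\atanh m}{m}\Big],
\]
which vanishes exactly for $R\le1/\sqrt3$.

\begin{theorem}\label{thm:hom}
Let $0<R\le\mu<1$. Let $\mathcal N_\epsilon$ be the class of networks with $\rho(C)\le\mu$, $L\le\epsilon$, and $\sum_j\theta_{ij}^2\le R^2$ for all $i$.

(a) If $(1-\mu)(1-R^2/\mu)>g(R)$, then for small $\epsilon$ every network in $\mathcal N_\epsilon$ has a unique BP fixed point, and every tree-like family in $\mathcal N_\epsilon$ forgets.

(b) If $(1-\mu)(1-R^2/\mu)<g(R)$, then for every $\epsilon>0$ and all large even $d$, the class $\mathcal N_\epsilon$ contains a tree-like family of $d$-regular $\pm J$ networks that stores a pattern $\xi\in\{\pm1\}^n$.
\end{theorem}

The function $(1-\rho)^2-g(\rho)$ is strictly decreasing on $(0,1)$. Let $\rho_*$ be its zero; numerically $\rho_*=0.7646\ldots$

\begin{corollary}\label{cor}
If $\rho<\rho_*$ and $d$ is large enough, every tree-like family of $d$-regular $\pm J$ networks with $\rho(C)\le\rho$ forgets. If $\rho>\rho_*$ and $d$ is large and even, some such family stores a pattern.
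\end{corollary}

\section{Lower bounds for networks with a memory}\label{sec:lower}
\subsection{An inequality for Belief Propagation messages}
Take arbitrary messages $x_{i\to j}\in[-1,1]$. They give two estimates of the magnetization of spin $i$, one from the vertex and one from an edge:
\begin{equation}\label{eq:beliefs}
m_i=\tanh\sum_{j\in\partial i}\atanh(\theta_{ij}x_{j\to i}),\qquad
a_{ij}=\frac{x_{i\to j}+\theta_{ij}x_{j\to i}}{1+\theta_{ij}x_{i\to j}x_{j\to i}} .
\end{equation}
At a fixed point $a_{ij}=m_i$.

\begin{lemma}\label{lem:ineq}
If $L\le2/3$, then for all messages, with an absolute constant $c_0$,
\[
\Psi(m):=m^THm+\sum_i\big(m_i\atanh m_i-m_i^2-\Gamma m_i^4\big)\le c_0\sum_{i\to j}|a_{ij}-m_i| .
\]
\end{lemma}

\begin{proof}
Fix an edge. Write $\theta=\theta_{ij}$, $x=x_{i\to j}$, $y=x_{j\to i}$, $a=a_{ij}$, $b=a_{ji}$, $p=\theta y$, and
\[
p_0=\frac{\theta(b-\theta a)}{1-\theta^2},\qquad Y=\frac{|\theta b|+\theta^2|a|}{1-\theta^2}\ge|p_0| .
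\]
We first show that
\begin{equation}\label{eq:edge}
a\atanh p\le ap_0+a^2Y^2+\tfrac23|a|Y^3 .
\end{equation}
Substituting \eqref{eq:beliefs} gives
\begin{equation}\label{eq:p0}
p_0=\frac{p}{1+\theta xy}=\frac{p(1-ap)}{1-p^2}.
\end{equation}
If $\theta xy\le0$ then $|p|\le|p_0|$. If $\theta xy>0$ then $|b|=(|y|+|\theta x|)/(1+|\theta xy|)\ge|y|$. In both cases $|p|\le Y$. By \eqref{eq:p0},
\[
a(\atanh p-p_0)=\frac{a^2p^2}{1-p^2}-a\psi(p),\qquad
\psi(p)=\frac{p}{1-p^2}-\atanh p=\sum_{k\ge1}\frac{2k}{2k+1}p^{2k+1},
\]
and comparison of coefficients shows that
\[
\frac{2|p|^3}{3(1-p^2)}\le|\psi(p)|\le\frac{2|p|^3}{3(1-p^2)^2}.
\]
If $ap\ge0$, then $a(\atanh p-p_0)\le a^2p^2+|ap^3|\,(|ap|-\frac23)/(1-p^2)\le a^2Y^2$. If $ap<0$, then $|p|/(1-p^2)\le|p_0|\le Y$ by \eqref{eq:p0}, so $a(\atanh p-p_0)\le a^2Y^2+\frac23|a|Y^3$. This proves \eqref{eq:edge}.

Now $\sum_im_i\atanh m_i=\sum_{i\to j}m_i\atanh(\theta_{ij}x_{j\to i})$. In each term we replace $m_i$ by $a_{ij}$, apply \eqref{eq:edge}, and then replace $(a_{ij},a_{ji})$ by $(m_i,m_j)$. For $|\theta|\le2/3$ the factor $\atanh p$ is bounded and the right side of \eqref{eq:edge} is uniformly Lipschitz in $(a,b)$. So the replacements cost at most $c_0\sum|a_{ij}-m_i|$. The terms $ap_0$ add up to $\sum_im_i^2-m^THm$.

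For the remaining terms we have $Y_{ij}\le(|\theta_{ij}m_j|+\theta_{ij}^2|m_i|)/(1-L^2)$. With norms taken over directed edges, Minkowski's inequality gives
\begin{align*}
\|m_iY_{ij}\|_2&\le\frac{(\sum\theta_{ij}^2m_i^2m_j^2)^{1/2}+(\sum\theta_{ij}^4m_i^4)^{1/2}}{1-L^2}\le\gamma\Big(\sum_im_i^4\Big)^{1/2},\\
\|Y_{ij}\|_4&\le\frac{(\sum\theta_{ij}^4m_j^4)^{1/4}+(\sum\theta_{ij}^8m_i^4)^{1/4}}{1-L^2}\le\ell\Big(\sum_im_i^4\Big)^{1/4}.
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_{i\to j}(m_i^2Y_{ij}^2+\frac23|m_i|Y_{ij}^3)\le\Gamma\sum_im_i^4$.
\end{proof}

\subsection{From Belief Propagation to Glauber dynamics}
\begin{lemma}\label{lem:forget}
Fix $\eta>0$. Suppose that $L\le2/3$ and $\Psi(m)\ge\eta\sum_im_i^6$ for all $m\in(-1,1)^n$. Then $x=0$ is the only BP fixed point, and every tree-like family of such networks forgets.
\end{lemma}

\begin{proof}
At a fixed point Lemma~\ref{lem:ineq} gives $m=0$. Then $a_{ij}=a_{ji}=0$ on every edge, which forces $x=0$.

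For the dynamics we first show that the time-averaged distribution is locally in equilibrium. This step is the entropy argument of Holley \cite{Holley}; see also \cite{Liu}. Let $\nu_t$ be the law of $\sigma(t)$ and $\nu=\frac1T\int_0^T\nu_t\,dt$. Let $\cP_B$ be the kernel that resamples a set $B$ of spins from $\pi$ given the others. Convexity of the relative entropy and the chain rule give
\[
\frac{d}{dt}\KL(\nu_t\|\pi)\le\sum_i\big[\KL(\nu_t\cP_i\|\pi)-\KL(\nu_t\|\pi)\big]=-\sum_i\KL(\nu_t\|\nu_t\cP_i).
\]
Degrees and couplings are bounded, so $\KL(\nu_0\|\pi)=O(n)$. Integrating, and using convexity and Pinsker's inequality, we get $\frac1n\sum_i\|\nu-\nu\cP_i\|=O(T^{-1/2})$ in total variation.

Let $Q$ be the product of the $\cP_j$, $j\in B$, in some order. Given the spins outside $B$, it joins any two configurations with probability at least $c_1>0$, where $c_1$ depends only on $|B|$ and the degree bound. Also $\nu$ and $\nu\cP_B$ agree outside $B$, and $\cP_BQ=\cP_B$. Hence
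\[
\|\nu-\nu\cP_B\|\le\|\nu-\nu Q\|+\|(\nu-\nu\cP_B)Q\|\le\sum_{j\in B}\|\nu-\nu\cP_j\|+(1-c_1)\|\nu-\nu\cP_B\| .
\]
Fix $r_0$, let $B_r(i)$ be the ball of radius $r$, and put $\nu^{(i)}=\nu\cP_{B_{r_0}(i)}$ and $\epsilon_i=\|\nu-\nu^{(i)}\|$. We have shown that the average $\bar\epsilon$ of the $\epsilon_i$ is at most $c(r_0)T^{-1/2}$, for every initial configuration.

Next we turn a sample $\sigma$ into an approximate BP fixed point. Start from $x^0_{i\to j}=\sigma_i$, iterate \eqref{eq:bp} $r$ times in parallel, and let $m_i^r,a_{ij}^r$ be given by \eqref{eq:beliefs}. For all but $o(n)$ vertices $i$, the ball $B_{r_0+2}(i)$ induces a tree. For such $i$ and $1\le r\le r_0$, under $\nu^{(i)}$,
\begin{align*}
m_i^r&=\E[\sigma_i\mid\text{spins outside }B_r(i)],\\
a_{ij}^r&=\E[\sigma_i\mid\text{spins outside }B_{r-1}(i)\cup B_{r-1}(j)].
\end{align*}
These sets are nested, so $a^1_{ij},m_i^1,a^2_{ij},m_i^2,\dots$ is a reverse martingale bounded by one. Its increments are orthogonal, and so $\sum_{r=1}^{r_0}\E_{\nu^{(i)}}(a_{ij}^r-m_i^r)^2\le1$. Therefore
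\[
\frac1{r_0}\sum_{r=1}^{r_0}\E_\nu|a_{ij}^r-m_i^r|\le r_0^{-1/2}+2\epsilon_i .
\]
Apply Lemma~\ref{lem:ineq} to the messages $x^r$ and average. For some $r\le r_0$ we obtain
\begin{equation}\label{eq:small}
\frac\eta n\sum_i\E_\nu(m_i^r)^6=O(r_0^{-1/2}+\bar\epsilon)+o(1),
\end{equation}
with a constant depending only on the degree bound.

Finally, for $i$ as above and $j\notin B_{r_0}(i)$ we have $\E_{\nu^{(i)}}\sigma_i\sigma_j=\E_{\nu^{(i)}}m_i^r\sigma_j$, so $|\E_\nu\sigma_i\sigma_j|\le\E_\nu|m_i^r|+3\epsilon_i$. For every pattern it follows that
\[
\E_\nu O^2\le\frac1n\sum_i\E_\nu|m_i^r|+3\bar\epsilon+o(1).
\]
By \eqref{eq:small} and H\"older's inequality, this tends to zero when $n$, $T$ and $r_0$ tend to infinity in that order.
\end{proof}

\subsection{The spectral conditions}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By \eqref{eq:ihara}, the symmetric matrix $H(u)$ is nonsingular for $0\le u<1$. Since $H(0)=I$, we get $H\succeq0$. Also $L\le\gamma\le1/\sqrt3<2/3$, and $m\atanh m\ge m^2+m^4/3+m^6/5$. So Lemma~\ref{lem:forget} applies with $\eta=1/5$. The function $\Gamma$ increases with $S$ and $L$. At $S=L=1/3$ we have $\gamma=\ell=1/2$ and $\Gamma=1/3$, while at $L=0$ we have $\Gamma=S^2$.
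\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}(a)]
Take $\epsilon<\mu/2$. The same argument gives $H(1/\mu)\succeq0$. Let $\Theta=(\theta_{ij})$, and let $D$ be diagonal with entries $\sum_j\theta_{ij}^2\le R^2$. Since $\sum_j|\theta_{ij}|^3\le\epsilon$, we have $H(u)=I-u\Theta+u^2D+O(\epsilon)$ in operator norm for $0\le u\le1/\mu$. Thus
\[
H=\mu H(1/\mu)+(1-\mu)(I-D/\mu)+O(\epsilon)\succeq\big[(1-\mu)(1-R^2/\mu)-O(\epsilon)\big]I .
\]
Moreover $S\le R$, so $\Gamma\le R^2+O(\epsilon)$. Hence
\[
\Psi(m)\ge\big[(1-\mu)(1-R^2/\mu)-g(R)-O(\epsilon)\big]\sum_im_i^2,
\]
and Lemma~\ref{lem:forget} applies for small $\epsilon$.
\end{proof}

\section{Examples on random lifts}\label{sec:lift}
\subsection{Spectrum and free energy of a lift}
All our examples consist of $q$ groups of $N$ spins. They are specified by a number $\tau\in[0,1)$ and two symmetric $q\times q$ matrices: a mean $\Lambda$, and a variance $V$ with nonnegative entries and $\|V\|<1$. If $\tau=0$ we call group 1 \emph{visible}. If $\tau>0$, groups 1 and 2 are visible, and we require rows 1 and 2 of $V$ to vanish.

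Let $\mathcal B_d$ be a sequence of multigraphs on the $q$ groups. If $\tau>0$, it has one \emph{strong} edge between 1 and 2, with $\theta=-\tau$. The other edges are \emph{weak}, and as $d\to\infty$ their couplings satisfy
\begin{equation}\label{eq:weak}
\max_e|K_e|\to0,\qquad\sum_{e:a\to b}K_e\to\Lambda_{ab},\qquad\sum_{e:a\to b}K_e^2\to V_{ab}.
\end{equation}
For instance, join $a\ne b$ by $2d$ edges of each of the couplings $\Lambda_{ab}/(2d)$, $\sqrt{V_{ab}/(4d)}$ and $-\sqrt{V_{ab}/(4d)}$, and use half as many loops when $a=b$. A \emph{lift} of $\mathcal B_d$ has the spins $(a,v)$, $1\le v\le N$. For each edge $e=ab$ it has a permutation $U_e$, and it joins $(a,v)$ to $(b,U_ev)$ with coupling $K_e$.

The spectrum will be described by the following quantities. Let $G(u)=I-u\tau(e_1e_2^T+e_2e_1^T)$, with $G=I$ if $\tau=0$, and let $D$ be diagonal with $D_{aa}=\sum_bV_{ab}$. Put
\[
H_\infty(u)=G(u)^{-1}-u\Lambda+u^2D,\qquad F(u)=\det G(u)\,\det H_\infty(u).
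\]
Then $F$ is a polynomial with $F(0)=1$. Let $\rho_0$ be the maximum of $1/|u|$ over its zeros, or $0$ if it has none. Let $\rho_1=\|V\|^{1/2}$ if $\tau=0$, and $\rho_1=\sqrt2\,\|V\|^{1/4}$ if $\tau>0$.

The free energy will have the Thouless--Anderson--Palmer form \cite{TAP}. For group magnetizations $m\in[-1,1]^q$ put
\begin{equation}\label{eq:Phi}
\Phi(m)=\mathcal I(m)-\tfrac12m^T\Lambda m+\tfrac12m^TDm-\tfrac14\sum_{a,b}V_{ab}m_a^2m_b^2 .
\end{equation}
Here $\mathcal I(m)=\sum_a\iota(m_a)$, with $\iota(y)=\int_0^y\atanh=y^2/2+y^4/12+\cdots$. If $\tau>0$, the terms $\iota(m_1)+\iota(m_2)$ are replaced by the Cram\'er rate function $\iota_\tau(m_1,m_2)$ of a pair of spins with law $(1-\tau\sigma\sigma')/4$. Let $M(m)$ be the average of $m_a$ over the visible groups.

\begin{lemma}\label{lem:lift}
Suppose that there are $m_0>0$ and $m^*\in[-1,1]^q$ with
\begin{equation}\label{eq:barrier}
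M(m^*)>m_0,\qquad\Phi(m^*)<\min_{M(m)=m_0}\Phi(m).
\end{equation}
Then for every $\epsilon>0$ and all large $d$, some tree-like family of lifts of $\mathcal B_d$ stores the pattern equal to $1$ on the visible groups and $0$ elsewhere. It satisfies $\rho(C)\le\max(\rho_0,\rho_1)+\epsilon$ and $S^2\le\max(\tau^2,\|V\|)+\epsilon$, and also $L\le\epsilon$ if $\tau=0$.
\end{lemma}

\begin{proof}
Fix a large $d$, take independent uniform permutations, and let $N\to\infty$. The lift is simple with probability bounded away from zero \cite{GJKW}, and its expected number of cycles of each length is bounded \cite{Nica}. The bounds on $S$ and $L$ follow from \eqref{eq:weak}. It suffices to prove the other properties with probability tending to one.

\emph{Spectrum.} The operator $C$ preserves the functions that are constant on the $N$ copies of each directed edge of $\mathcal B_d$. It also preserves the functions that sum to zero on these copies.

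On the first space $C$ acts as the operator of $\mathcal B_d$. There $H(u)=G(u)^{-1}+W_d(u)$, with $W_d(u)\to-u\Lambda+u^2D$ uniformly on bounded sets. In any fixed disk the weak factors of \eqref{eq:ihara} have no zeros for large $d$. The remaining factor is $\det[I+G(u)W_d(u)]$, which converges to $F(u)$. By Hurwitz's theorem these eigenvalues have modulus at most $\rho_0+\epsilon$.

On the second space we use two known results. Restricted to vectors of sum zero, a fixed polynomial in independent uniform permutation matrices and their inverses has a norm that converges in probability to its norm in the regular representation of the free group \cite[Theorem 3]{BC}. In that representation, a combination $\sum c_ww$ of distinct reduced words of length $k$ has norm at most $(k+1)(\sum|c_w|^2)^{1/2}$ \cite{Haagerup}.

Each $N\times N$ block of $C^k$ is such a combination, indexed by non-backtracking walks of length $k$ in $\mathcal B_d$. Let $w_k$ be the total weight of all these walks, with edge weights $\theta_e^2$. On the second space,
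\[
\|C^k\|\le c(d)(k+1)\sqrt{w_k}+o(1).
\]
Let $V_d$ be the matrix of the sums of $\theta_e^2$ over weak edges, so that $V_d\to V$. If $\tau=0$, then $w_k\le q\|V_d\|^k$. If $\tau>0$, a non-backtracking walk cannot use the strong edge twice in a row, so $w_k\le q2^k\|V_d\|^{\lfloor k/2\rfloor}$. Taking $k$ large bounds these eigenvalues by $\rho_1+\epsilon$.

\emph{Free energy.} Condition on the permutation of the strong edge. Let $\pi_0$ be the Boltzmann distribution of the strong edges alone, which is uniform if $\tau=0$. Let $Z(m)$ be the sum of $\pi_0(\sigma)\exp(\sum_{\rm weak}K_{ij}\sigma_i\sigma_j)$ over configurations with group magnetizations $m$. These configurations have $\pi_0$-probability $e^{-N\mathcal I(m)+o(N)}$, uniformly over attainable $m$.

Fix one configuration or a pair of configurations, so that each site carries a vector of one or two spins. For a weak edge $e=ab$, let $p,p'$ be the empirical laws of these vectors in groups $a,b$, with means $\bar z,\bar z'$. The pairs matched by $U_e$ have a given attainable joint law $\nu$ with probability $e^{-N\KL(\nu\|p\otimes p')+O(\ln N)}$. So the expected Boltzmann factor of $e$ has exponential rate
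\begin{equation}\label{eq:rate}
\max_\nu\big[K_e\E_\nu\,z\cdot z'-\KL(\nu\|p\otimes p')\big]=K_e\,\bar z\cdot\bar z'+\tfrac12K_e^2\,\E_{p\otimes p'}h^2+O(|K_e|^3),
\end{equation}
where $\nu$ has marginals $p,p'$ and $h=(z-\bar z)\cdot(z'-\bar z')$. The upper bound in \eqref{eq:rate} follows from $K_e\E_\nu h-\KL(\nu\|p\otimes p')\le\ln\E_{p\otimes p'}e^{K_eh}$. The lower bound follows by taking $\nu=(1+K_eh)\,p\otimes p'$. Both are uniform in $p,p'$.

For one configuration $\E h^2=(1-m_a^2)(1-m_b^2)$. Summing over edges gives, for large $N$,
\begin{equation}\label{eq:first}
\tfrac1N\ln\E Z(m)=c_V-\Phi(m)+O(\eta_d),\qquad c_V=\tfrac14\sum_{a,b}V_{ab},
\end{equation}
uniformly in $m$, where $0<\eta_d\to0$ as $d\to\infty$.

For two configurations with the same $m$ we have $\E h^2=2(1-m_a^2)(1-m_b^2)+2r_ar_b$, where $r_a$ is their empirical covariance in group $a$. Hence
\[
\frac{\E Z(m)^2}{(\E Z(m))^2}\le e^{O(\eta_d)N}\,\E\exp\big(\tfrac N2r^TVr\big),
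\]
where the last average is over two independent samples of $\pi_0$ conditioned on $m$. Only groups without strong edges enter $r^TVr$. For these the $r_a$ are independent, and each takes a given value $r$ with probability at most $e^{-Nr^2/2+O(\ln N)}$, by Pinsker's inequality. Since $\|V\|<1$, the last average is at most polynomial in $N$. By the Paley--Zygmund inequality, $Z(m)\ge\frac12\E Z(m)$ with probability at least $e^{-O(\eta_d)N}$.

We raise this probability by concentration, as in \cite{Frieze}. Composing $U_e$ with a transposition changes $\ln Z(m)$ by at most $4|K_e|$. By Azuma's inequality, $\ln Z(m)$ deviates from its mean by more than $sN$ with probability at most $2\exp[-s^2N/(32\sum_eK_e^2)]$, and $\sum_eK_e^2$ is bounded in $d$. Round $m^*$ to an attainable value. With probability tending to one,
\begin{equation}\label{eq:quenched}
\tfrac1N\ln Z(m^*)\ge c_V-\Phi(m^*)-O(\sqrt{\eta_d}).
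\end{equation}

\emph{Dynamics.} Let $\Omega^*$ be the set of configurations with magnetizations $m^*$, and $\Omega_0$ the set with $|M-m_0|\le2/N$. Combine \eqref{eq:barrier} and \eqref{eq:quenched} with \eqref{eq:first} and Markov's inequality. For large $d$ there is $\delta>0$ such that $\pi(\Omega_0)\le e^{-2\delta N}\pi(\Omega^*)$, with probability tending to one.

Start the dynamics from $\pi$ conditioned on $\Omega^*$. After any number of updates its law is at most $\pi/\pi(\Omega^*)$. So it visits $\Omega_0$ before time $e^{\delta N}$ with probability at most $ne^{\delta N}e^{-2\delta N}\to0$, and some single initial configuration does at least as well. A spin flip changes $M$ by at most $2/N$. Until that visit we therefore have $M>m_0$ and $O\ge m_0/q$.
\end{proof}

The signs of the stored pattern can be prescribed. Multiplying each $J_{ij}$ by $\zeta_i\zeta_j$, with $\zeta_i=\pm1$, multiplies the pattern by $\zeta$ and leaves $S$, $L$ and the spectrum of $C$ unchanged.

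\subsection{Ferromagnet}
Take $q=1$, $\tau=0$, $V=0$ and $\Lambda>1$. Then $F(u)=1-u\Lambda$, and $\Phi(m)=\iota(m)-\Lambda m^2/2$ decreases for small $m>0$. Lemma~\ref{lem:lift} gives a stored pattern with $S$ arbitrarily small and $\rho(C)\le\Lambda+\epsilon$. So the bound one on the eigenvalues in Theorem~\ref{thm:lower} cannot be increased.

\subsection{$\pm J$ model on regular graphs}
\begin{proof}[Proof of Theorem~\ref{thm:hom}(b)]
Multiply $R$ and $\mu$ by a common factor slightly below one. This keeps the strict inequality and leaves room for the error in Lemma~\ref{lem:lift}. Take $q=1$, $\tau=0$, $V=R^2$ and $\Lambda=\mu+R^2/\mu$. Let $\mathcal B_d$ consist of $d/2$ loops with $K_e=\pm R/\sqrt d$, with signs chosen so that $2\sum_eK_e\to\Lambda$. Its simple lifts are $d$-regular $\pm J$ networks with $\sum_j\theta_{ij}^2\le R^2$.

Here $F(u)=(1-\mu u)(1-R^2u/\mu)$, so $\rho_0=\mu$ and $\rho_1=R$. Also
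\[
\frac{\Phi'(m)}{m}=(1-\mu)(1-R^2/\mu)-\Big[1+R^2m^2-\frac{\atanh m}{m}\Big].
\]
By assumption this is negative at some $m_0\in(0,1)$. Hence \eqref{eq:barrier} holds with $m^*$ slightly larger than $m_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\rho>\rho_*$, use Theorem~\ref{thm:hom}(b) with $R=\mu\in(\rho_*,\min(\rho,1))$. For the other direction, Eq.~\eqref{eq:ihara} on a $d$-regular $\pm J$ network reads
\[
\det(I-uC)=(1-u^2\theta^2)^{n(d-2)/2}\det\big[I-u\Theta+(d-1)\theta^2u^2I\big].
\]
Each eigenvalue of $\Theta$ gives two eigenvalues of $C$ with product $(d-1)\theta^2$, so $(d-1)\theta^2\le\rho^2$. Thus $\sum_j\theta_{ij}^2\le\rho^2d/(d-1)$, and $L\to0$ as $d\to\infty$. If $\rho<\rho_*$, Theorem~\ref{thm:hom}(a) applies with $R=\mu\in(\rho,\rho_*)$.
\end{proof}

\section{Attractor networks with hidden patterns}\label{sec:hidden}
We now prove Theorem~\ref{thm:hidden}. Above the thresholds $1/3$ and $1/\sqrt3$, the free energy of the visible spins can have a negative quartic term. A memory then appears as soon as their susceptibility is large. Usually a large susceptibility requires an eigenvalue of $C$ near one. But $C$ is not a normal matrix, and auxiliary spins can make the susceptibility arbitrarily large while keeping $\rho_0$ arbitrarily small.

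\subsection{Auxiliary groups}
Besides the visible groups, take two sets $\mathcal A_2,\mathcal A_3$ of $k$ groups each, and a set $\mathcal A_4$ of $k'$ groups. Let $f_1,f_2,f_3$ be the indicator vectors of the visible groups, of $\mathcal A_2$ and of $\mathcal A_3$, normalized to length one. Let $\Pi$ be the map that restricts a vector to $\mathcal A_2$, subtracts its mean there, and copies the result to $\mathcal A_3$. For a symmetric $3\times3$ matrix $\Lambda_0$ and a number $A>0$, put
\[
\Lambda=\sum_{i,j=1}^3(\Lambda_0)_{ij}f_if_j^T+\sqrt A\,(\Pi+\Pi^T).
\]
Put $V_{ab}=V_{ba}=A/k'$ for $a\in\mathcal A_3$ and $b\in\mathcal A_4$. Put $V_{11}=s^2$, where $0\le s<1$ and $s=0$ if $\tau>0$. The other entries of $V$ are zero. Then $D$ equals $A$ on $\mathcal A_3$ and $Ak/k'$ on $\mathcal A_4$, and $\|V\|=\max(s^2,A\sqrt{k/k'})$.

The matrix $H_\infty(u)$ splits into blocks. On the span of $f_1,f_2,f_3$ it is
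\[
H_0(u)={\rm diag}\Big(\frac1{1-u\tau}+u^2s^2,\ 1,\ 1+u^2A\Big)-u\Lambda_0 .
\]
The vectors of mean zero on $\mathcal A_2$ and on $\mathcal A_3$ give $k-1$ blocks
\[
\begin{pmatrix}1&-u\sqrt A\\-u\sqrt A&1+u^2A\end{pmatrix}
\]
of determinant one. On $\mathcal A_4$ it is the scalar $1+u^2Ak/k'$. If $\tau>0$, it is $1/(1+u\tau)$ on $e_1-e_2$.

Write $\chi=(H_0(1)^{-1})_{11}$ for the susceptibility of the visible spins. The non-quadratic part of their free energy is
\[
\varphi(y)=\iota(y)-\frac{y^2}2-\frac{s^2y^4}4\quad(\tau=0),\qquad
\varphi(y)=\iota_\tau(y,y)-\frac{y^2}{1-\tau}\quad(\tau>0).
\]

\begin{lemma}\label{lem:amp}
Suppose that $(1-u\tau)\det H_0(u)=1$ identically, and that $\varphi(y)+y^2/\chi<0$ for some $y\in(0,1)$. If $k$ is large, and $k'$ is large in terms of $k$, then \eqref{eq:barrier} holds and $\rho_0=\sqrt{Ak/k'}$.
\end{lemma}

\begin{proof}
Multiplying the determinants of the blocks gives $F(u)=(1+u^2Ak/k')^{k'}$, and hence $\rho_0$. Since $F$ has no zero in $[0,1]$ and $H_\infty(0)=I$, the matrix $H_\infty(1)$ is positive definite. It is the Hessian of $\Phi$ at zero.

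Let $c\in\{1,2\}$ be the number of visible groups. Put $x=(\sqrt c\,y/\chi)\,H_0(1)^{-1}e_1$ and $m^*=\sum_ix_if_i$. Then $m^*$ equals $y$ on the visible groups, is $O(k^{-1/2})$ on $\mathcal A_2\cup\mathcal A_3$, and vanishes on $\mathcal A_4$. So for large $k$, independently of $k'$,
\[
\Phi(m^*)=\frac{cy^2}{2\chi}+\varphi(y)+O(1/k)<0 .
\]

Now let $M(m)=0$. The visible part of $m$ is zero if $\tau=0$, and a multiple of $e_1-e_2$ if $\tau>0$. It enters \eqref{eq:Phi} only through a nonnegative term of $\mathcal I$. Deleting it gives a vector $m'$ with
\[
\Phi(m)\ge\Phi(m')\ge\tfrac12m'^TH_\infty(1)m'+\Big(\frac1{12}-\frac A4\sqrt{k/k'}\Big)\sum_am_a'^4\ge0
\]
for large $k'$. By continuity, \eqref{eq:barrier} holds for small $m_0>0$.
\end{proof}

\subsection{Weak couplings}
\begin{proof}[Proof of Theorem~\ref{thm:hidden}(b)]
Take $\tau=0$ and $1/\sqrt3<s<S_0$. Then $\varphi(y)=(1-3s^2)y^4/12+O(y^6)$ is negative for some $y\in(0,1)$. Choose $\Lambda_0$ so that
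\[
H_0(u)=\begin{pmatrix}1+u^2s^2&-us&-u\sqrt A\\-us&1&0\\-u\sqrt A&0&1+u^2A\end{pmatrix}.
\]
Its determinant is one, and $\chi=1+A$. So Lemma~\ref{lem:amp} applies for large $A$. For large $k'$ we have $\rho_0<\rho_1=\|V\|^{1/2}=s$, and Lemma~\ref{lem:lift} gives the required family.
\end{proof}

\subsection{Antiferromagnetic pairs}
\begin{proof}[Proof of Theorem~\ref{thm:hidden}(a)]
Take $1/3<\tau<\min(S_0,1)$. The total spin of a strongly coupled pair has cumulant generating function
\[
\ln\big[1+(1-\tau)\sinh^2h\big]=(1-\tau)h^2+\tfrac16(1-\tau)(3\tau-1)h^4+O(h^6).
\]
Its Legendre transform at $2y$ is $\iota_\tau(y,y)$, so
\[
\varphi(y)=-\frac{3\tau-1}{6(1-\tau)^3}\,y^4+O(y^6)
\]
is negative for some $y\in(0,1)$. The change of sign at $\tau=1/3$ is the tricritical point of the mean-field Blume--Capel model \cite{BlumeCapel}.

It remains to find $H_0$ with the required determinant and arbitrarily large $\chi$. Let $X\ge1$. Choose $\alpha\in(0,1)$ and $\omega=\sqrt{1-\alpha^2}$ with
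\[
\alpha\big(\sqrt{X-\omega^2}+\sqrt X\big)=\sqrt{X-\alpha^2}.
\]
This is possible because the left side is the smaller one at $\alpha=0$ and the larger one at $\alpha=1$. Put $E=X/\omega^2$ and
\[
(b_1,b_2)=\sqrt{X-\omega^2}\,(\alpha,\omega)+\alpha\sqrt E\,(\omega,-\alpha).
\]
Then
\begin{equation}\label{eq:b}
b_1^2=X-\alpha^2,\qquad b_1^2+b_2^2=E-\omega^2,\qquad(\omega b_1-\alpha b_2)^2=\alpha^2E .
\end{equation}
Take $A=\tau^2E$, and choose $\Lambda_0$ so that, with $v=u\tau$,
\[
H_0(u)=\begin{pmatrix}\dfrac1{1-v}-\alpha^2v&-\alpha\omega v&-b_1v\\[2mm]-\alpha\omega v&1-\omega^2v&-b_2v\\-b_1v&-b_2v&1+v+Ev^2\end{pmatrix}.
\]
Expansion along the last row and column gives
\[
(1-v)\det H_0=(1-v+\alpha^2v^2)(1+v+Ev^2)-v^2\Big\{(1-v)\big[b_1^2-v(\omega b_1-\alpha b_2)^2\big]+b_2^2\Big\}.
\]
By \eqref{eq:b}, the expression in braces is $P(v)=E-\omega^2-(E-\alpha^2)v+\alpha^2Ev^2$. The first product equals $1+v^2P(v)$. Hence $(1-v)\det H_0=1$. The first cofactor gives
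\[
(H_0^{-1})_{11}=(1-v)\big[(1-\omega^2v)(1+v+Ev^2)-b_2^2v^2\big]=(1-v)\big[1+(1-v)(\alpha^2v+Xv^2)\big],
\]
so $\chi\ge(1-\tau)^2\tau^2X$. Lemma~\ref{lem:amp} therefore applies for large $X$.

Finally let $k'\to\infty$ with $X$ and $k$ fixed. Then $\rho_0$, $\|V\|$ and $\rho_1$ all tend to zero. Lemma~\ref{lem:lift} gives a family with $\rho(C)\le\epsilon$ and $S\le S_0$ that stores a pattern.
\end{proof}

\section{Conclusion and Discussions}\label{sec:dis}
We have found when the absence of a large non-backtracking eigenvalue rules out a memory in a tree-like network without external fields. Among families with $S\le S_0$ that store a pattern, the infimum of the spectral radius is one for $0<S_0\le1/3$ and zero for $S_0>1/3$. For weak couplings the test remains valid up to $S=1/\sqrt3$, and with bounded noise at each spin its limit is the curve of Theorem~\ref{thm:hom}.

The examples have designed couplings and large constant degrees, so they do not contradict the simulations of Hebbian networks in \cite{Zhang}. They show that the spectral test needs a further condition, such as a bound on $S$, once couplings and topology are chosen freely.

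Corollary~\ref{cor} also limits spectral proofs of rapid mixing. A family that stores a pattern in our construction has an exponentially narrow bottleneck. So for regular $\pm J$ networks of large degree, tree-likeness and a bound $\rho(C)\le\rho$ cannot imply rapid mixing when $\rho>\rho_*$. Below $\rho_*$ we have proved forgetting, which does not by itself give rapid mixing. It would be interesting to know whether rapid mixing holds there on all graphs of large girth, and to find the threshold at each fixed degree.

\end{document}
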